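\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\eps}{\varepsilon}

\title{Private Learning with Large Worst-Case Sensitivity:\\
On-Average Stability Gives the Heavy-Tailed Rate\\ for Arbitrary Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In differentially private (DP) convex optimization, a moment of the gradients can replace
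the worst-case Lipschitz parameter. We show that this phenomenon needs neither gradients nor
convexity. Let $\Al$ be \emph{any} learning algorithm with bounded outputs in $\mathbb R^d$,
given as a black box. Suppose that on samples of size $m$ its leave-one-out changes have
$k$-th moment at most $(s/m)^k$, \emph{on average} over the points, and that this survives a few
deletions. We give an $(\eps,\delta)$-DP algorithm that estimates the expected output of $\Al$
from $n$ samples with error
\[
O\Big(\frac{s}{\sqrt n}+s\Big(\frac{\sqrt{d\log(1/\delta)}}{\eps n}\Big)^{1-1/k}\Big).
\]
This is the rate for the \emph{mean} of a heavy-tailed distribution. For each constant $\eta>0$ the
algorithm runs in \emph{polynomial time} and allows $m$ up to $n^{1-\eta}$, apart from powers of
$\eps$ and logarithms. Privacy holds with no assumption on $\Al$.

We also determine the minimax error, up to logarithms, as a function of the number of deletions
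that stability survives. The resulting lower bound shows that the number we ask for is necessary.
As a consequence, on-average stable learners for \emph{non-convex} losses can be made private at
the same additive cost as in the convex case.
\end{abstract}

\section{Introduction}

In private stochastic optimization we receive $X=(x_1,\dots,x_n)\sim\mathcal D^n$ and seek a DP
approximate minimizer of $F(w)=\E_{x\sim\mathcal D}f(w,x)$ over $\WW\subset\mathbb R^d$.
Classical bounds scale with the largest gradient that any data point can produce. The works
\cite{WXDX20,KLZ22,LR22} replaced this quantity by a $k$-th moment $\tilde r_k$. For convex losses on a
domain of unit diameter the optimal excess risk is now known to be, up to logarithms,
\begin{equation}\label{eq:rate}
\frac{\tilde r_2}{\sqrt n}+\tilde r_k\,p^{1-1/k},\qquad\text{where}\quad
p:=\frac{\sqrt{d\log(2/\delta)}}{\eps n};
\end{equation}
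see \cite{LR22,ALT24}, and \cite{Low26} for pure DP. All of these algorithms act on the
individual losses, by clipping gradients or by taking Lipschitz extensions. They do not apply to a
learner that is not built from such pieces, or that we cannot modify.

Lowy and Razaviyayn \cite{LR22} split the work between two tools. Clipping provides privacy.
\emph{On-average model stability} \cite{LY20}, which says that a typical point moves the output
only a little, provides generalization. The second tool makes sense for every algorithm. For a sample
mean it is exactly a moment condition on the data. This suggests two questions:
\begin{itemize}
\item Question I: Does on-average model stability by itself allow privacy at the rate \eqref{eq:rate}?
\item Question II: Can this be achieved efficiently, using only calls to the algorithm?
\end{itemize}
The obstacle is that influence need not belong to a fixed set of outliers. Suppose that the output depends
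strongly on the highest-scoring point. Deleting that point just promotes another one. A group of points
may also matter only jointly, so that removing one member reveals the presence of the others.

\subsection{Preliminaries}
Let $\|\cdot\|$ be the Euclidean norm, and write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.
Let $\WW$ be closed, convex and contained in the centered ball of radius $D$. An algorithm $\mathcal M$ is
$(\eps,\delta)$-DP \cite{DMNS06} if
$\Pr(\mathcal M(X)\in O)\le e^\eps\Pr(\mathcal M(X')\in O)+\delta$ for all events $O$ and all $X,X'$
differing in one entry. Throughout, $0<\eps\le1$, $0<\delta<1/2$ and $n\ge10$.

The black box $\Al$ is a measurable map from sequences of at most $n$ data points to $\WW$. For
$S\subseteq[n]$, let $X_S$ be the subsequence indexed by $S$. Fix $q\le1/2$ and $m=qn\ge1$.
A \emph{bag} $\bS\subseteq[n]$ contains each index independently with probability $q$. Thus
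$Y:=X_{\bS}$ is an i.i.d.\ sample of expected size $m$. Our target is
\[
\theta:=\E\,\Al(Y).
\]

\begin{definition}[On-average model stability of order $k$ and depth $h$]\label{def:stab}
Let $k\ge2$, and let $h\ge0$ be an integer. For a sample $Y$, let $Y^{-i}$ be $Y$ without its $i$-th point. Put
\[
I_k(Y):=\sum_i\|\Al(Y)-\Al(Y^{-i})\|^k,\qquad I_{k,h}(Y):=\max_{Y'}I_k(Y'),
\]
where $Y'$ ranges over the samples obtained from $Y$ by at most $h$ deletions. Define $s_{k,h}$ by
\[
\E\Big[\frac1m I_{k,h}(Y)\Big]=\Big(\frac{s_{k,h}}{m}\Big)^k .
\]
\end{definition}

The number $s_{2,0}/m$ is the leave-one-out form of the stability parameter in \cite{LY20,LR22}.
The maximum is taken \emph{outside} the sum, as in the empirical moments of \cite{LR22}. So the set of
influential points may change completely after each deletion.

\begin{example}\label{ex:mean}
If $\Al(Y)=\frac1m\sum_{y\in Y}y$, then $\theta=\E x$ and $s_{k,h}=(\E\|x\|^k)^{1/k}$ for every $h$.
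\end{example}

\subsection{Contributions and Related Work}

\noindent\textbf{\underline{The Heavy-Tailed Rate for Arbitrary Algorithms} (Section~\ref{sec:alg}):}
Our main result answers both questions.

\begin{theorem}\label{thm:main}
For each $\eta\in(0,1)$ there is a constant $c_\eta$ with the following property. Suppose that
\begin{equation}\label{eq:m}
1\le m\le n^{1-\eta}\big(\eps/\log(n/\delta)\big)^{c_\eta}.
\end{equation}
\begin{enumerate}
\item For every $\Al$ and every threshold $C\ge D/n^3$, Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP.
It uses one projection and $n^{O(1/\eta)}\operatorname{poly}(d,\log(1/\delta))$ arithmetic operations,
random draws and calls to $\Al$.
\item Let $p\le1$ and $s\ge\max\{s_{k,h},D/n^2\}$. For a choice of $C$ that depends on $\Al$ and
$\mathcal D$ only through $(s,k,h)$, the output satisfies, with probability at least $0.9$,
\begin{equation}\label{eq:main}
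\|\widehat w-\theta\|\lesssim\frac{s_{2,0}}{\sqrt n}
+s\left[p^{1-1/k}+p\Big(\frac{m}{h+1}\Big)^{1/k}\right].
\end{equation}
\end{enumerate}
The constant in \eqref{eq:main} is absolute. In particular, the rate is
$s_{2,0}/\sqrt n+s\,p^{1-1/k}$ as soon as $h\ge pm$.
\end{theorem}

The parameter $\eta$ limits the size of the samples on which $\Al$ is run. It does not appear in
\eqref{eq:main}. If $\Al$ estimates some $w^*$, the only further error is its own bias
$\|\theta-w^*\|$ at sample size $m$.

\medskip
\noindent\textbf{\underline{Matching Lower Bounds} (Section~\ref{sec:lower}):}
Both terms in the bracket of \eqref{eq:main} are necessary up to logarithms, even for inefficient algorithms that
know $\Al$. So the full answer to Question~I has a threshold. The rate \eqref{eq:rate} is attainable when
stability survives the deletion of a $p$ fraction of the sample. If it survives a much smaller fraction, the
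rate is not attainable in general.

\medskip
\noindent\textbf{\underline{Non-Convex Learning} (Section~\ref{sec:opt}):}
We transfer the excess risk guarantee of any stable learner to a private one. We also treat non-convex,
non-smooth losses whose empirical risks have quadratic growth.

\medskip
\noindent\textbf{\underline{Related Work}:}
The standard black-box method is subsample-and-aggregate \cite{NRS07,Smi11}. It privately averages $\Al$ over
$n/m$ disjoint blocks. Each block output fluctuates by about $s/\sqrt m$, so the Gaussian noise has norm about
$sp\sqrt m$. This is \eqref{eq:main} with $k=2$ and $h=0$. If the bias of $\Al$ is $s/\sqrt m$ at every sample size,
the best block size gives error $s\sqrt p$, however large $k$ is. For fixed $\eps$ and large $n$,
Theorem~\ref{thm:main} gives $s(n^{-(1-\eta)/2}+p^{1-1/k})$, up to logarithms.

Another line of work evaluates untrusted functions by looking at large subsets of the input
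\cite{CD20,KL23,LRSS25,SS26}. Its guarantees involve the worst change caused by deletions, or the accuracy
of $\Al$ on subsamples. Query lower bounds \cite{LRSS25,SS26} show that one cannot in general use nearly all of the
data efficiently. We avoid them by running $\Al$ on bags. Polynomial time is possible for monotone statistics
\cite{BLMS26}, and Afzali, Ashtiani and Smith \cite{AAS26} study vector-valued functions in the framework of down sensitivity.
Remark~\ref{rem:down} explains why a bound in terms of down sensitivity alone cannot give \eqref{eq:rate}.
Relations among stability, bagging and privacy are studied in \cite{SBW24,CLB26}. To our knowledge, no earlier
black-box result attains \eqref{eq:rate} for general $k$, even with unlimited running time.

The closest technique is that of Chaudhuri, Loh, Pandey and Sarkar \cite{CLPS24}, who privatize scalar
U-statistics by downweighting points with atypical H\'ajek projections. We also borrow three ideas: retiring a
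person who has spent an individual budget \cite{FZ21,KMS21}, binary-tree counters \cite{DNPR10,CSS11}, and
controlling a polynomial through all of its higher derivatives \cite{KV00}. The new step is to retire
\emph{groups}, and to do so inside each bag.

\section{Building Blocks: Loads and Cleaning}\label{sec:blocks}

We use the biased Fourier expansion \cite[Chapter 8]{OD14}. Put $\kappa=(1-q)/q$ and
\[
\chi_U(S)=\prod_{i\in U}\Big(\frac{\mathbf 1\{i\in S\}}{q}-1\Big),\qquad U\subseteq[n].
\]
These functions are orthogonal, with $\E\chi_U(\bS)^2=\kappa^{|U|}$ and $|\chi_U|\le\kappa^{|U|}$.
Hence every $g:2^{[n]}\to\WW$ equals $\sum_U\hat g(U)\chi_U$, where
$\hat g(U)=\kappa^{-|U|}\E[g(\bS)\chi_U(\bS)]$. In particular $\hat g(\emptyset)=\E g(\bS)$.
We abbreviate $\{i\}$ to $i$. Orthogonality gives
\begin{gather}
\sum_U\kappa^{|U|}\|\hat g(U)\|^2\le D^2,\label{eq:pars}\\
\psi_i(g):=q^2\,\E\|g(\bS\cup i)-g(\bS\setminus i)\|^2=\sum_{U\ni i}\kappa^{|U|-1}\|\hat g(U)\|^2.\label{eq:psi}
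\end{gather}
Since $\chi_j=-1$ on sets that omit $j$, the function $g^0(S):=g(S\setminus j)$ has coefficients
\begin{equation}\label{eq:del}
\widehat{g^0}(U)=\hat g(U)-\hat g(U\cup j)\quad(j\notin U),\qquad \widehat{g^0}(U)=0\quad(j\in U).
\end{equation}

Fix $L=\lceil12/\eta\rceil$ and $\omega=(2q)^{-1/2}$, so that $\kappa\ge\omega^2$. A \emph{group} is a
nonempty set $V\subseteq[n]$ with $|V|\le L$. There are at most $n^L$ groups.

\begin{definition}[Load]
The load of a group $V$ in $g$ is
$N_g(V):=\sum_{U\supseteq V,\ |U|\le L}\omega^{|U|-1}\|\hat g(U)\|^2$. We set $N_g(V)=0$ if $|V|>L$.
\end{definition}

By \eqref{eq:del}, deleting person $j$ moves $\E g(\bS)$ by $\|\hat g(j)\|\le\sqrt{N_g(j)}$.
Each $U$ in the definition has at most $2^L$ subsets, so
\begin{equation}\label{eq:count}
\sum_{V\ni i}N_g(V)\le2^LN_g(i).
\end{equation}

\begin{definition}[Cleaning]
For a family $\HH$ of groups, called flagged, let
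$\cl_\HH(S):=S\setminus\bigcup\{V\in\HH:V\subseteq S\}$.
\end{definition}

Thus a flagged group is removed from a bag only if \emph{all} of its members were drawn. Two distinct indices are
\emph{neighbors} if some flagged group contains both. Distances refer to this graph.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $h\ge0$, $\delta\le\eps/\sqrt d$ and $p_0:=\sqrt d/(\eps n)\le1$. There are an algorithm $\Al$, a
radius $D$, a number $s\ge D/n^2$ and a family of distributions with $s_{k,h}\le s$ such that the following holds.
For every $(\eps,\delta)$-DP estimator $\widehat w$ there is a member of the family for which, with probability
greater than $0.1$,
\[
\|\widehat w-\theta\|\gtrsim s\left[p_0^{1-1/k}+p_0\Big(\frac{m}{h+k\log n}\Big)^{1/k}\right].
\]
\end{theorem}

The first term is the familiar cost of heavy-tailed mean estimation \cite{BD14,KLZ22,LR22}. The second comes from
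problems in which only about $h$ points of each bag are informative. Both follow from one fingerprinting
argument in the style of \cite{DSSUV15,CWZ23}, given in Appendix~\ref{app:lower}.

\section{The Influence Clipping Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} has a clip threshold $C$. Its other parameters are
\begin{gather*}
T=\text{the least power of two with }T\ge n^7,\qquad \ell=1+\log_2T,\qquad \beta=\delta/100,\\
\eps_0=\frac{\eps}{2\sqrt{\log(2/\delta)}},\qquad \sigma=\frac{6C}{\eps_0},\qquad
\Xi=8\ell\sqrt{2\log(8Tn^L/\beta)},\\
\gamma=\frac{\eps_0}{\Xi\sqrt{2^{L+6}L\ell}},\qquad
\tau_u=\gamma^{2^u-2}C^2\quad(1\le u\le L),\qquad B=L2^{L+2}\gamma^{-2^L}.
\end{gather*}
We have $\log(n/\delta)/\eps\ge2$, and $B$ is at most a power of this number, with exponent depending only on $L$.
So for large enough $c_\eta$, condition \eqref{eq:m} implies
\begin{equation}\label{eq:omega}
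\omega\ge\max\big\{n^{6/L},\,B^{(L+2)^2}\big\}.
\end{equation}
We assume \eqref{eq:omega} and $C\ge D/n^3$ from now on.

\begin{algorithm}[ht]
\caption{Influence Clipping for a Black-Box Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Data $X$, black box $\Al$, bag rate $q$, clip threshold $C$. Set $\HH_1=\emptyset$.
\FOR{$t\in[T]$}
\STATE Let $g_t(S):=\Al(X_{\cl_{\HH_t}(S)})$.
\STATE For all $|U|\le L$, let $\check g_t(U)$ be the average of $\kappa^{-|U|}g_t(\bS)\chi_U(\bS)$ over
$M$ fresh bags ($M$ is set in Appendix~\ref{app:good}). Let $\check N_t(V)$ be the loads computed from these estimates.
\STATE For each group $V$ and each dyadic interval $J\subseteq[T]$ that ends at $t$, draw
\[
Z_{V,J}=\frac1T\sum_{t'\in J}\check N_{t'}(V)+\mathcal N\big(0,\tau_{|V|}^2/\Xi^2\big).
\]
\STATE Let $\widetilde\Lambda_t(V)$ be the sum of $Z_{V,J}$ over the at most $\ell$ dyadic intervals in the
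binary decomposition of $[t]$.
\STATE $\HH_{t+1}=\HH_t\cup\{V:\widetilde\Lambda_t(V)\ge\tau_{|V|}/2\}$.
\ENDFOR
\STATE \textbf{Output:} $\widehat w=\Pi_\WW\big[\bar w+\mathcal N(0,\sigma^2\mathbf I_d)\big]$, where
$\bar w=\frac1T\sum_t\check g_t(\emptyset)$.
\end{algorithmic}
\end{algorithm}

The design rests on four ideas.
\begin{enumerate}
\item \emph{Bound influence over time.} We never look for a subsample on which every point has small influence,
since there may be none. We average over many rounds and retire points as their cumulative loads reach a budget.
\item \emph{Give each group its own counter.} The load of $V$ may depend on an outsider $j$ through the load of
$V\cup j$. The larger group is flagged much earlier, because $\tau_1\tau_{u+1}=\gamma^2\tau_u^2$. This keeps the effect
of $j$ on the counter of $V$ below the noise.
\item \emph{Remove groups inside bags.} A flag on a group containing $j$ has no effect on bags that omit $j$.
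So one person cannot start a chain of removals that spreads through the data.
\item \emph{Let bagging end the hierarchy.} By \eqref{eq:pars}, interactions among more than $L$ points are negligible
for \emph{every} bounded $\Al$.
\end{enumerate}

Write $N_t=N_{g_t}$ and $\Lambda_t(V)=\frac1T\sum_{t'\le t}N_{t'}(V)$. Appendix~\ref{app:good} defines an event
$\mathcal E$, of probability at least $1-\beta$ for every $X$, on which all counters and estimates are accurate.
The central fact is that flagging enforces every budget.

\begin{lemma}[Loads stay within budget]\label{lem:budget}
On $\mathcal E$, for every $\Al$, $X$ and $t\le T$, each index has at most $B-1$ neighbors in $\HH_t$, and
$\Lambda_t(V)\le\tau_{|V|}$ for every group $V$.
\end{lemma}

\begin{proposition}[Privacy]\label{prop:priv}
Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP for every $\Al$.
\end{proposition}

The next bound has the same form as the bias bound for a clipped mean \cite{BD14}, which is the starting point of
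\cite{LR22}. It holds for each fixed data set.

\begin{proposition}[Bias]\label{prop:bias}
Fix $X$. Let $\bar a=\E_{\bS}\Al(X_{\bS})$, and define $\hat s$ by
$\hat s^k=m^{k-1}\E_{\bS}I_{k,h}(X_{\bS})$. If $\big(\frac{4\hat s}{nC}\big)^k\le\frac{h+1}{11m}$, then on $\mathcal E$,
\[
\|\bar w-\bar a\|\le3\hat s\Big(\frac{4\hat s}{nC}\Big)^{k-1}+\frac Cn .
\]
\end{proposition}

These three statements are proved in Appendix~\ref{app:alg}. They give the main theorem as follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Privacy and running time:} Privacy is Proposition~\ref{prop:priv}. There are $T\le2n^7$ rounds, at most
$n^L$ groups, and $M=n^{O(L)}\operatorname{poly}(d,\log(1/\delta))$ bags per round.

\textbf{Error:} Put $\phi=\min\{p,(h+1)/(11m)\}$ and $C=20s\phi^{-1/k}/n\ge D/n^3$.
Since $\E\hat s^k=s_{k,h}^k$, Markov's inequality gives $\hat s\le5s$ with probability at least $0.95$. In that case
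$(4\hat s/(nC))^k\le\phi$, and on $\mathcal E$ Proposition~\ref{prop:bias} gives
\[
\|\bar w-\bar a\|\le15sp^{1-1/k}+C/n.
\]
The output noise has root-mean-square norm $\sigma\sqrt d=240\,sp\,\phi^{-1/k}$. This dominates $C/n$ and is at most a
constant times the second term of \eqref{eq:main}.

It remains to compare $\bar a$ with its mean $\theta$. The vector $\E_{\bS}\Al(X_{\bS\setminus i})$ does not depend on $x_i$.
Its squared distance from $\bar a$ is at most $q\,\E_{\bS}\|\Al(X_{\bS})-\Al(X_{\bS\setminus i})\|^2$, by
Cauchy--Schwarz. So the Efron--Stein inequality gives
\[
\E\|\bar a-\theta\|^2\le q\,\E I_2(Y)=s_{2,0}^2/n .
\]
Apply Markov's inequality to this quantity and to the output noise, each with failure probability $0.02$.
The projection does not increase the distance to $\theta\in\WW$. The total failure probability is at most $0.1$.
\end{proof}

\begin{remark}[Variants]
(i) A randomized $\Al$ can be used without change, with $\Al$ replaced by its mean in Definition~\ref{def:stab}.
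Indeed, the estimates in line 4 remain bounded and unbiased.
(ii) For very small $\eps$, run the algorithm with privacy parameters $(1,\delta)$ on $n'=\lfloor\eps n/2\rfloor$ randomly
chosen points. This is $(\eps,\delta)$-DP by amplification \cite{BBG18}. Theorem~\ref{thm:main} then applies with
$(n',1)$ in place of $(n,\eps)$. The value of $p$ changes by a constant factor, and \eqref{eq:m} becomes
$m\le(n')^{1-\eta}/\log^{c_\eta}(n'/\delta)$.
\end{remark}

\section{Consequences for Non-Convex Stochastic Optimization}\label{sec:opt}

In this section we assume \eqref{eq:m} and $p\le1$. Let $F^*=\min_\WW F$.

\begin{corollary}[Any stable learner]\label{cor:risk}
Let $F$ be $G$-Lipschitz, with no other assumption on $F$ or $f$. Let $h\ge pm$ and
$s\ge\max\{s_{k,h},D/n^2\}$. With probability at least $0.9$,
\[
F(\widehat w)-F^*\le\big(\E F(\Al(Y))-F^*\big)+O\Big(G\Big[\frac{s_{2,0}}{\sqrt m}+s\,p^{1-1/k}\Big]\Big).
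\]
If $F$ is convex, then $\sqrt m$ can be replaced by $\sqrt n$.
\end{corollary}
\begin{proof}
We have $F(\widehat w)\le F(\theta)+G\|\widehat w-\theta\|$. For convex $F$, Jensen's inequality gives
$F(\theta)\le\E F(\Al(Y))$. In general $F(\theta)\le\E F(\Al(Y))+G\,\E\|\Al(Y)-\theta\|$. The Efron--Stein inequality for the
independent pairs $(x_i,\mathbf 1\{i\in\bS\})$ gives $\E\|\Al(Y)-\theta\|^2\le\E I_2(Y)=s_{2,0}^2/m$.
Now apply \eqref{eq:main}.
\end{proof}

For a concrete class, let $f(\cdot,x)$ be $\operatorname{Lip}(x)$-Lipschitz, and put
$\tilde r_k=(\E\operatorname{Lip}(x)^k)^{1/k}$, as in Assumption~1 of \cite{LR22}. Let $\Al(Y)$ be a minimizer of the
empirical risk $\widehat F_Y$.

\begin{corollary}[Quadratic growth]\label{cor:qg}
Suppose that with probability at least $1-n^{-3k}$ we have $|Y|\ge m/2$, and every subsample $Y'$ of $Y$ with
$|Y'|\ge m/4$ satisfies
$\widehat F_{Y'}(w)-\min\widehat F_{Y'}\ge\frac\mu2\|w-\Al(Y')\|^2$ on $\WW$. Then, with probability at least $0.9$,
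\[
\|\widehat w-\theta\|\lesssim\frac1\mu\Big(\frac{\tilde r_2}{\sqrt n}+\tilde r_k\,p^{1-1/k}\Big)+\frac D{n^2}.
\]
\end{corollary}
\begin{proof}
On the stated event, let $u=\Al(Y')$ and $v=\Al(Y'^{-i})$, and let $y_i$ be the deleted point. Growth and the optimality of $v$ give
\[
\tfrac{\mu|Y'|}2\|u-v\|^2\le f(v,y_i)-f(u,y_i)\le\operatorname{Lip}(y_i)\|u-v\|.
\]
So $\|u-v\|\le8\operatorname{Lip}(y_i)/(\mu m)$. Off the event we use $I_{k,h}\le n(2D)^k$.
With $h=\lfloor m/4\rfloor$ this gives $s_{k,h}\le8\tilde r_k/\mu+2D/n^2$, and likewise
$s_{2,0}\le8\tilde r_2/\mu+2D/n^2$. Apply \eqref{eq:main}.
\end{proof}

This is the strongly convex rate, with no convexity, smoothness or condition number. The algorithm needs only a
non-private solver, and it stays private when growth fails. Growth is assumed here on samples, so the hypothesis is
not comparable to the population Proximal-PL condition of \cite{LR22}.

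\section{Concluding Remarks and Open Questions}

The heavy-tailed rate \eqref{eq:rate} is a consequence of on-average stability alone, provided that stability survives
the deletion of a $p$ fraction of the sample. The result has limitations. The running time is a polynomial of high degree,
and $c_\eta$ grows exponentially in $1/\eta$, so the algorithm is not practical. It needs a bound on the
range of $\Al$ and, for accuracy, a bound on $s_{k,h}$. It gives approximate DP, and accuracy with constant probability.
The main open question is whether the factor $n^\eta$ in \eqref{eq:m} can be replaced by a polylogarithm.

\appendix
\section*{Appendix}

\section{Details and Proofs for Section~\ref{sec:lower}: Lower Bounds}\label{app:lower}

Let $z\in[-1,1]^d$ have independent coordinates with density $\cos^2(\pi t/2)$. Extended by zero, this density is
continuously differentiable, and its Fisher information is $\pi^2$. Let $\mathcal D_{u,\nu}$ output $u+z$ with
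probability $\nu$, and a null symbol $\bot$ otherwise.

\begin{lemma}\label{lem:fp}
Let $\delta\le\eps/\sqrt d$, $\nu\in(0,1]$ and $R=p_0/\nu$. For every $(\eps,\delta)$-DP estimator $\widehat u$ there is
$u\in[-R,R]^d$ such that $\Pr(\|\widehat u-u\|<R\sqrt d/18)<0.9$ when $X\sim\mathcal D_{u,\nu}^n$.
\end{lemma}
\begin{proof}
Suppose not. Put $\alpha=R\sqrt d/18$, and draw $u$ as $R$ times an independent copy of $z$. The gradient in $u$ of the joint
log-density of $(u,X)$ is $v_0+\sum_{i:x_i\ne\bot}v_i$. Here $v_0$ is the score of the prior, and $\E\|v_0\|^2=\pi^2d/R^2$.
Given $u$ and $x_i\neq\bot$, the score $v_i$ is centered with covariance $\pi^2\mathbf I_d$.

Let $P$ be the projection onto the centered ball of radius $\alpha$. Its divergence is $d$ inside the ball and
nonnegative outside. Integration by parts in $u$ gives
\[
0.9d\le\E\operatorname{div}P(\widehat u-u)=\E\Big\langle P(\widehat u-u),\ v_0+\sum_{i:x_i\ne\bot}v_i\Big\rangle .
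\]
The term with $v_0$ is at most $\pi\alpha\sqrt d/R=\pi\alpha\eps n\nu$.

Condition on $x_i\ne\bot$, and let $Q=\langle P(\widehat u-u),v_i\rangle$. Define $Q'$ in the same way, but run the estimator with
$x_i$ replaced by $\bot$. By independence, $\E Q'=0$ and $\E|Q'|\le\pi\alpha$. For fixed $(u,X)$, both variables
are bounded by $\alpha\|v_i\|$. Applying DP to their positive and negative parts gives
\[
\E Q\le\E Q'+(e^\eps-1)\E|Q'|+2\delta\alpha\,\E\|v_i\|\le4\pi\alpha\eps .
\]
Altogether $0.9d\le5\pi\alpha\eps n\nu=5\pi d/18<0.9d$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat each term of the bound separately.

\textbf{First term:} Take $\nu=p_0\geq 1/n$, so $R=1$. Let $\Al(Y)$ be the sum of the non-null points divided by $m$.
Then $\theta=\nu u$, and we may take $D=2\sqrt d\,n/m$. As in Example~\ref{ex:mean}, $s_{k,h}\le s:=2\sqrt d\,\nu^{1/k}$, and $s\ge D/n^2$.
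By Lemma~\ref{lem:fp}, the error is at least $\nu\sqrt d/18=sp_0^{1-1/k}/36$ with probability greater than $0.1$.

\textbf{Second term:} Take $\nu=64(h+k\log n)/m$. If $\nu\ge p_0$, the second term is at most $8$ times the first.
Otherwise $1<R\le n$. Let $\Al(Y)$ be the average of the non-null points, or $0$ if there are none. We may take $D=2R\sqrt d$.

By a Chernoff bound, $Y$ has at least $m\nu/2$ non-null points except with probability $e^{-m\nu/8}\le n^{-8k}$.
After $h$ deletions, $b\ge m\nu/4\geq2$ of them remain. Each has influence at most $2\sqrt d/b$, and null points have none. Hence
\[
s_{k,h}^k\le m^{k-1}\Big[(2\sqrt d)^k(m\nu/4)^{1-k}+n(2D)^kn^{-8k}\Big].
\]
So $s_{k,h}\le s:=9\sqrt d\,\nu^{1/k-1}$, and $s\ge D/n^2$. Also $\|\theta-u\|\le n^{-8k}R\sqrt d\le R\sqrt d/36$.
By Lemma~\ref{lem:fp}, the error is at least $R\sqrt d/36=sp_0\nu^{-1/k}/324$ with probability greater than $0.1$.
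\end{proof}

\begin{remark}[Down sensitivity does not give the rate]\label{rem:down}
Let $\mathrm{DS}_\lambda$ be the largest change in $\Al(X)$ caused by at most $\lambda$ deletions. Take $\eps=1$,
$\delta\le1/\sqrt d$, $n$ large, and $\log n\le\lambda\le\min\{d/\log n,n/8\}$. Suppose that a DP evaluator estimates $\Al(X)$ within
$K\cdot\mathrm{DS}_\lambda$ with probability $0.99$, for all $\Al$ and $X$, where $K\ge1$.

Apply it to the average of the non-null points, with $\nu=8\lambda/n$. By sub-Gaussian concentration and a union bound,
with high probability every sum of at most $\lambda$ of the vectors $z_i$ has norm
$O(\sqrt{\lambda d}+\lambda\sqrt{\log n})$. So both $\mathrm{DS}_\lambda$ and $\|\Al(X)-u\|$ are $O(\sqrt{d/\lambda})$
with probability $0.99$. Lemma~\ref{lem:fp} then forces $K\gtrsim\sqrt{d/\lambda}$.

Now consider the mean of a distribution with mass $\lambda/n$ at one point of norm $(n/\lambda)^{1/k}$ and the rest at $0$.
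Its $k$-th moment is $1$, and typically $\mathrm{DS}_\lambda\gtrsim(\lambda/n)^{1-1/k}$. So the guarantee of the evaluator is no better than
a constant times $d^{1/(2k)}p_0^{1-1/k}$, which exceeds the privacy term of \eqref{eq:rate} by a power of $d$, up to a logarithm.
\end{remark}

\section{Details and Proofs for Section~\ref{sec:alg}: Influence Clipping}\label{app:alg}

\subsection{Parameters and the Good Event}\label{app:good}

Since $m\ge1$, we have $\omega\le n$. Also $\gamma\le1/8$, $\tau_1=C^2$, and
$B=L2^{L+2}\gamma^{-2}\tau_1/\tau_L\ge2^{10}$. Thus $\omega\ge B^2$ gives
\begin{equation}\label{eq:small}
2^{L+10}\,\tau_1/\omega\le\gamma^2\tau_L .
\end{equation}
By \eqref{eq:pars}, \eqref{eq:omega} and $\kappa\ge\omega^2$, every $g:2^{[n]}\to\WW$ satisfies
\begin{equation}\label{eq:tail}
\sum_{|U|>L}\omega^{|U|}\|\hat g(U)\|^2\le\omega^{-L}D^2\le\tau_1,\qquad
\frac{N_g(V)}T\le\frac{D^2}{n^7}\le\frac{\tau_1}n\le\frac{\tau_L}8 .
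\end{equation}

Let $\mathcal E$ be the event that both of the following hold:
\begin{itemize}
\item every noise variable in line 5 has absolute value at most $\tau_{|V|}/(8\ell)$;
\item $\|\check g_t(U)-\hat g_t(U)\|\le D/n^{3L+8}$ for all $t$ and all $|U|\le L$.
\end{itemize}
There are at most $2Tn^L$ noise variables, so the first condition fails with probability at most $\beta/2$.
Given the past, line 4 averages independent unbiased terms of norm at most $D$. By Hoeffding's inequality in each coordinate,
$M=O(d\,n^{6L+16}\log(dTn^L/\beta))$ bags make the second condition fail with probability at most $\beta/2$.

Put $\zeta=\gamma\tau_L/n^L$. By \eqref{eq:small}, $\zeta\ge D^2/n^{L+7}$. A load has at most $n^L$ terms, each with weight at most $n^L$.
So on $\mathcal E$,
\begin{equation}\label{eq:acc}
|\check N_t(V)-N_t(V)|\le\zeta,\qquad
|\widetilde\Lambda_t(V)-\Lambda_t(V)|\le\tau_{|V|}/4,\qquad
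\|\check g_t(\emptyset)-\hat g_t(\emptyset)\|\le C/n .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:budget}}

Flagging does not make the load of a group exactly zero, because flagged groups can overlap. We first show that what remains is
tiny compared with the loads of nearby individuals.

\begin{lemma}\label{lem:resid}
Let $g(S)=\Al(X_{\cl_\HH(S)})$ and $V\in\HH$. Let $\Gamma\subseteq[n]$ contain all indices within distance $L$ of $V$,
and suppose that $|\Gamma|\le H:=B^{L+1}$. Then
\[
N_g(V)\le\frac1{\omega H}\sum_{i\in\Gamma}N_g(i)+\frac{17\tau_1}\omega .
\]
\end{lemma}
\begin{proof}
\textbf{Step One: a change of basis on $\Gamma$.} Below, $U,W\subseteq\Gamma$, and $U'$ ranges over subsets of $[n]\setminus\Gamma$.
Define vectors indexed by $U'$:
\[
x(U)=\big(\omega^{(|U|+|U'|)/2}\,\hat g(U\cup U')\big)_{U'},\qquad
y(W)=\sum_{U\supseteq W}(-\omega^{-1/2})^{|U\setminus W|}x(U).
\]
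Expanding $\chi_U(S)=\sum_{W\subseteq U\cap S}(-1)^{|U\setminus W|}q^{-|W|}$ gives
\begin{equation}\label{eq:mob}
g(S)=\sum_{W\subseteq S\cap\Gamma}(q\sqrt\omega)^{-|W|}\sum_{U'}\omega^{-|U'|/2}\,y(W)_{U'}\,\chi_{U'}(S).
\end{equation}
The map $x\mapsto y$ is a tensor product of $|\Gamma|$ triangular $2\times2$ matrices with diagonal entries $1$ and off-diagonal entry
$-\omega^{-1/2}$. Its inverse has the same form with the sign reversed. By \eqref{eq:omega}, $(4H)^{L+1}\le\omega$.
So both maps have norm at most $(1+\omega^{-1/2})^H\le2$.

Let $\mathcal U$ be a family of subsets of $\Gamma$ that is closed under taking supersets. The restrictions $x|_{\mathcal U}$ and
$y|_{\mathcal U}$ determine each other. Therefore
\begin{equation}\label{eq:equiv}
\|y|_{\mathcal U}\|^2\le4\|x|_{\mathcal U}\|^2,\qquad\|x|_{\mathcal U}\|^2\le4\|y|_{\mathcal U}\|^2 .
\end{equation}

\textbf{Step Two: small supersets of $V$.} Let $V\subseteq W\subseteq\Gamma$ with $|W|\le L$. Consider the flagged groups
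contained in $W$, and let $K$ be the vertex set of the connected component that contains $V$. Every index of $K$ is within distance
$L-1$ of $V$. So every flagged group that meets $K$ lies in $\Gamma$.

Now let $S\cap\Gamma=W$. A flagged group inside $S$ that meets $K$ lies in $W$, and hence in $K$. These groups cover $K$.
Consequently $\cl_\HH(S)=\cl_\HH(S\setminus K)$, and so $g(S)=g(S\setminus K)$.

This holds for every choice of $S\setminus\Gamma$, and the $\chi_{U'}$ are linearly independent. So \eqref{eq:mob} gives
\[
y(W)=-\sum_{W'\subsetneq W,\ W'\cap K\ne\emptyset}(q\sqrt\omega)^{|W\setminus W'|}\,y(W').
\]
Each $W'$ here is nonempty, and $q\sqrt\omega\le1$. By Cauchy--Schwarz,
$\|y(W)\|^2\le2^Lq^2\omega\sum_{W'\ne\emptyset}\|y(W')\|^2$.

\textbf{Step Three: summing.} There are at most $H^L$ sets $W$ as in Step Two. By \eqref{eq:tail},
\[
\sum_{|U|>L}\|x(U)\|^2\le\tau_1,\qquad
\sum_{U\ne\emptyset}\|x(U)\|^2\le\omega\sum_{i\in\Gamma}N_g(i)+\tau_1 .
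\]
Apply \eqref{eq:equiv} to the supersets of $V$, to the nonempty sets, and to the sets of size greater than $L$:
\[
\omega N_g(V)\le\sum_{U\supseteq V}\|x(U)\|^2
\le16(2H)^Lq^2\omega\Big(\omega\sum_{i\in\Gamma}N_g(i)+\tau_1\Big)+16\tau_1 .
\]
Finally, $16(2H)^Lq^2\omega=4(2H)^L/\omega^3\le1/(\omega H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
We use induction on $t$, starting from $\Lambda_0=0$. Assume that $\Lambda_{t-1}(V)\le\tau_{|V|}$ for all $V$.

By \eqref{eq:acc}, each $V\in\HH_t$ has $\Lambda_{t-1}(V)\ge\tau_{|V|}/4\ge\tau_L/4$. By \eqref{eq:count}, an index therefore lies in at most
$2^{L+2}\tau_1/\tau_L$ flagged groups. This proves the bound on the number of neighbors. Also, $\Lambda_t(i)\le2\tau_1$ for all
$i$, by \eqref{eq:tail}.

Fix $V$, and let $t_0\le t$ be the last round with $V\notin\HH_{t_0}$. By \eqref{eq:acc},
$\Lambda_{t_0-1}(V)\le\frac34\tau_{|V|}$. By \eqref{eq:tail}, round $t_0$ adds at most $\tau_L/8$.

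Let $\Gamma$ be the set of indices within distance $L$ of $V$ in $\HH_t$. Then $|\Gamma|\le LB^L\le H$.
For $t_0<t'\le t$ we have $V\in\HH_{t'}\subseteq\HH_t$, so Lemma~\ref{lem:resid} applies to $g_{t'}$ with this $\Gamma$.
These rounds add a total of at most
\[
\frac1{\omega H}\sum_{i\in\Gamma}\Lambda_t(i)+\frac{17\tau_1}\omega\le\frac{19\tau_1}\omega\le\frac{\tau_L}8,
\]
by \eqref{eq:small}. Hence $\Lambda_t(V)\le\tau_{|V|}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:priv}}

Let $X$ and $X'$ differ in entry $j$. The \emph{transcript} consists of all $Z_{V,J}$ with $j\notin V$, in the order drawn,
followed by the noisy output before projection. The remaining randomness is \emph{hidden}. It consists of the bags in line 4 and the noise
for groups containing $j$. Given the hidden randomness, each entry of the transcript is Gaussian. Its variance is fixed, and its mean
is a function of the earlier entries and the data.

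\medskip
\noindent\textbf{Step One: reference means.} Put $g_t^0(S)=g_t(S\setminus j)$ and $N_t^0=N_{g_t^0}$. Cleaning $S\setminus j$ involves only
flagged groups that omit $j$, and the transcript determines which of those are flagged. So $g_t^0$ is a function of the earlier
transcript and of $(x_i)_{i\ne j}$. It is therefore \emph{the same function of the transcript for $X$ and for $X'$}.

Define the reference mean of $Z_{V,J}$ to be $\frac1T\sum_{t\in J}N_t^0(V)$, and that of the output to be
$\frac1T\sum_t\widehat{g^0_t}(\emptyset)$. The \emph{cost} of an entry is the squared distance between its actual and reference means,
divided by its noise variance per coordinate.

\medskip
\noindent\textbf{Step Two: on $\mathcal E$, the total cost is at most $\eps_0^2/4$.}
By \eqref{eq:del}, \eqref{eq:acc} and Lemma~\ref{lem:budget}, the two output means differ by at most
$C/n+\sqrt{\Lambda_T(j)}\le2C$. So the output costs at most $\eps_0^2/9$.

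For a group $V\not\ni j$ of size $u$, put
\[
E_t(V)=\sum_{U\supseteq V,\ j\notin U,\ |U|\le L}\omega^{|U|-1}\|\hat g_t(U\cup j)\|^2,\qquad
\bar E(V)=\frac1T\sum_tE_t(V).
\]
Expanding the squares in $N_t^0(V)$ by \eqref{eq:del} and using Cauchy--Schwarz,
\[
|N_t(V)-N_t^0(V)|\le N_t(V\cup j)+2\sqrt{N_t(V)E_t(V)}+E_t(V).
\]
Each $U$ contains at most $2^L$ groups. So \eqref{eq:tail} gives $\sum_VE_t(V)\le2^L(N_t(j)+\tau_1)/\omega$.
By Lemma~\ref{lem:budget} and \eqref{eq:small}, it follows that $\sum_V\bar E(V)\le\gamma^2\tau_L/9$.
Averaging over $t$, with Cauchy--Schwarz and $\Lambda_T(V)\le\tau_u$, we get
\[
v(V):=\frac1T\sum_t|\check N_t(V)-N_t^0(V)|\le\zeta+\Lambda_T(V\cup j)+3\sqrt{\tau_u\bar E(V)} .
\]
The middle term vanishes if $u=L$. If $u<L$, then Lemma~\ref{lem:budget} and \eqref{eq:count} give
\[
\sum_{|V|=u}\Lambda_T(V\cup j)^2\le\tau_{u+1}\cdot2^L\tau_1=2^L\gamma^2\tau_u^2 .
\]
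Hence $\sum_{|V|=u}v(V)^2\le3(1+2^L+1)\gamma^2\tau_u^2\le2^{L+3}\gamma^2\tau_u^2$.

The dyadic intervals form $\ell$ partitions of $[T]$. So the entries belonging to $V$ cost at most $\ell\,v(V)^2\,\Xi^2/\tau_u^2$.
All counters together cost at most $L\ell2^{L+3}\gamma^2\Xi^2=\eps_0^2/8$. Since $1/9+1/8<1/4$, the claim follows.

\medskip
\noindent\textbf{Step Three: truncation.} Modify the run on $X$ as follows. At the first entry that would take the cumulative cost
above $\eps_0^2/4$, switch to the reference means, and keep them from then on. By Step Two, the modified and actual runs agree on
$\mathcal E$. Modify the run on $X'$ in the same way.

Fix a common value of the hidden randomness. Along \emph{every} transcript, both modified runs have cost at most $\eps_0^2/4$ relative to
the same reference means. Let $\Delta_b$ be the difference between their means at entry $b$, divided by the noise standard deviation.
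The triangle inequality gives $\sum_b\|\Delta_b\|^2\le\eps_0^2$.

Under either run, the log-likelihood ratio against the other has the form
$\mathcal L=\sum_b(\langle\Delta_b,\xi_b\rangle+\|\Delta_b\|^2/2)$, where $\xi_b$ is standard Gaussian given the past. The usual
exponential martingale gives $\E e^{\lambda\mathcal L}\le e^{\lambda(\lambda+1)\eps_0^2/2}$ for all $\lambda>0$ (compare \cite{BS16,FZ21}).
Therefore
\[
\mathcal L\le\eps_0^2/2+\eps_0\sqrt{2\log(2/\delta)}\le\eps
\]
except with probability $\delta/2$. So the modified runs are $(\eps,\delta/2)$-indistinguishable. This remains true after
averaging over the hidden randomness. Undoing the modifications adds at most $(1+e^\eps)\beta\le\delta/2$ to the second parameter.
Finally, $\widehat w$ is a function of the transcript. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}

Here $X$ is fixed and expectations are over $\bS$. Write
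\[
a(S)=\Al(X_S),\qquad d_i(S)=\|a(S)-a(S\setminus i)\|,\qquad I(S)=\sum_id_i(S)^k .
\]
For a fixed set $W$ and a function $\Phi\ge0$, we will use
\begin{equation}\label{eq:com}
\E\big[\mathbf 1\{W\subseteq\bS\}\,\Phi(\bS\setminus W)\big]\le\Big(\frac q{1-q}\Big)^{|W|}\E\,\Phi(\bS).
\end{equation}
This holds because $\Pr(\bS=S\cup W)=(q/(1-q))^{|W|}\Pr(\bS=S)$ whenever $S\cap W=\emptyset$.

\begin{lemma}\label{lem:util}
Let $\HH$ be a family of groups in which each index has at most $B-1$ neighbors. Let $R$ be the union of these groups, and suppose that
$|R|\le(h+1)/(11q)$. Then $g=a\circ\cl_\HH$ satisfies
\[
\text{(i)}\ \ \|\E g(\bS)-\bar a\|\le3\hat s\Big(\frac{|R|}n\Big)^{1-1/k},\qquad
\text{(ii)}\ \ \sum_i\psi_i(g)^{k/2}\le n\Big(\frac{2\hat s}n\Big)^k .
\]
\end{lemma}
\begin{proof}
Write $\cl=\cl_\HH$, and let $I^*(S)=\max_{W\subseteq S\cap R}I(S\setminus W)$. Separating the sets $W$ by size,
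\[
I^*(S)\le I_{k,h}(X_S)+\sum_{W\subseteq S\cap R,\ |W|>h}I(S\setminus W).
\]
By \eqref{eq:com}, the expectation of the sum is at most $\E I(\bS)$ times
\[
\sum_{b>h}\binom{|R|}b(2q)^b\le\sum_{b>h}\Big(\frac{2eq|R|}b\Big)^b\le\sum_{b\ge1}2^{-b}=1 .
\]
Hence
\begin{equation}\label{eq:istar}
\E I^*(\bS)\le2m(\hat s/m)^k .
\end{equation}

\textbf{(i)} Fix $S$. Delete the elements of $W=S\setminus\cl(S)\subseteq S\cap R$ in a uniformly random order. When $b$ of them
remain, the next deletion moves $a$ by at most $(I^*(S)/b)^{1/k}$ in expectation, by H\"older's inequality. Summing over $b$,
\[
\|a(S)-g(S)\|\le2|S\cap R|^{1-1/k}I^*(S)^{1/k}.
\]
Take expectations. H\"older's inequality, $\E|\bS\cap R|=q|R|$ and \eqref{eq:istar} give (i).

\textbf{(ii)} Let $\Gamma_i$ be the set of neighbors of $i$, and put $e_i=\E[d_i(\cl(\bS))^2\mid i\in\bS]$. Fix $S\not\ni i$.
There are two cases.

If no flagged subset of $S\cup i$ contains $i$, then $\cl(S\cup i)=\cl(S)\cup i$. In this case
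$\|g(S\cup i)-g(S)\|=d_i(\cl(S\cup i))$.

Otherwise $\cl(S\cup i)=\cl(S)\setminus W$ for some $W\subseteq\Gamma_i\cap\cl(S)$. For $W'\subseteq\cl(S)$, the sets $S$ and
$S\setminus W'$ contain the same flagged groups, so $\cl(S)\setminus W'=\cl(S\setminus W')$. Deleting the elements of $W$ one at a time
and using Cauchy--Schwarz,
\[
\|g(S\cup i)-g(S)\|^2\le B\sum_{l\in\Gamma_i}\ \sum_{W'\subseteq S\cap\Gamma_i}d_l\big(\cl(S\setminus W')\big)^2 .
\]

Now take $S=\bS\setminus i$, which has the law of $\bS$ given $i\notin\bS$. Removing this conditioning costs a factor $1/(1-q)$.
Summing \eqref{eq:com} over $W'\subseteq\Gamma_i$ costs a factor $(1-q)^{-|\Gamma_i|}$. Also $\E\,d_l(\cl(\bS))^2=qe_l$. Therefore
\[
q^{-2}\psi_i(g)\le e_i+B(1-q)^{-B}q\sum_{l\in\Gamma_i}e_l\le e_i+\frac1B\sum_{l\in\Gamma_i}e_l,
\]
where we used $q=1/(2\omega^2)\le1/(2B^2)$.

The matrix with entries $\frac1B\mathbf 1\{l\in\Gamma_i\}$ is symmetric and has row sums at most $1$. So it is a contraction on $\ell_{k/2}$, and
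$\sum_i\psi_i(g)^{k/2}\le2^{k/2}q^k\sum_ie_i^{k/2}$. By Jensen's inequality and \eqref{eq:istar},
\[
\sum_ie_i^{k/2}\le\frac1q\E I(\cl(\bS))\le\frac1q\E I^*(\bS)\le2n(\hat s/m)^k .
\]
Since $q/m=1/n$ and $2\le2^{k/2}$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Work on $\mathcal E$. Let $R_t$ be the union of the groups in $\HH_t$, and put $K=n(4\hat s/(nC))^k$. By hypothesis,
$K\le(h+1)/(11q)$. We show by induction that $|R_t|\le K$ for all $t\le T$. This is clear for $t=1$.

By \eqref{eq:psi} and $\kappa\ge\omega^2$, we have $N_g(i)\le\psi_i(g)$. If $i\in V$ and $|V|\ge2$, the same facts give
$N_g(V)\le\psi_i(g)/\omega$. Every $V\in\HH_{t+1}$ has $\Lambda_t(V)\ge\tau_{|V|}/4$, and $\omega\tau_L\ge\tau_1$ by \eqref{eq:small}.
So every $i\in R_{t+1}$ satisfies
\[
\frac1T\sum_{t'\le t}\psi_i(g_{t'})\ge\frac{C^2}4 .
\]
By Lemma~\ref{lem:budget} and the induction hypothesis, Lemma~\ref{lem:util} applies in all rounds $t'\le t$. Jensen's inequality and part (ii) give
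\[
|R_{t+1}|\Big(\frac C2\Big)^k\le\frac1T\sum_{t'\le t}\sum_i\psi_i(g_{t'})^{k/2}\le n\Big(\frac{2\hat s}n\Big)^k .
\]
That is, $|R_{t+1}|\le K$.

Part (i) now gives $\|\hat g_t(\emptyset)-\bar a\|\le3\hat s(4\hat s/(nC))^{k-1}$ in every round. Average over $t$ and use \eqref{eq:acc}.
\end{proof}

\end{document}
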